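# A STABILITY THEOREM FOR ORTHOGONAL ERROR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex matrix whose minimal polynomial has degree greater than $s$. Faber and Manteuffel proved that an $s$-term orthogonal error method exists, for a given definite form, exactly when the adjoint of $A$ is a polynomial of degree at most $s-2$ in $A$. We prove a quantitative version of this theorem. Suppose that, for every starting vector, the first row of coefficients discarded by the recursion has norm at most $\delta$. Then there are a matrix $\tilde A$ within $C\delta$ of $A$ and a polynomial $f$ of degree at most $s-2$ such that $f(\tilde A)$ is within $C\delta$ of the adjoint. The constant depends only on $s$ and on a bound for the nonsymmetry of the form. For an inner product, $\tilde A$ can be chosen normal. The choice $\tilde A=A$ is possible for $s\le3$, but not in general for $s\ge9$.

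**Key words.** orthogonal error method, short recursion, nearly normal matrix, stability

**AMS subject classifications.** 65F10, 65F25, 15A60

## 1. Introduction

An orthogonal error method builds a basis of a Krylov space that is orthogonal, in a one-sided sense, with respect to a definite form. Faber and Manteuffel [7, Theorem 10] determined when an $s$-term recursion produces this basis for every starting vector. Either the degree $d(A)$ of the minimal polynomial is at most $s$, or the adjoint $A^\dagger$ is a polynomial of degree at most $s-2$ in $A$. They had treated inner products in [6].

Related characterizations were given by Joubert and Young [9]. The inner product case was reexamined by Liesen and Strakoš [12] and given new proofs by Faber, Liesen and Tichý [5]. Barth and Manteuffel [2] obtained multiple recursions for matrices whose adjoint is a rational function of the matrix up to a term of low rank (see also [3]). These results concern exact identities. It is suggested at the end of [7] that the quality of a truncated recursion may reflect how close the matrix is to being normal. We know of no theorem that bounds the departure from normality in terms of the discarded coefficients.

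We prove such a theorem here. Let $\delta$ be the supremum, over all complex starting vectors, of the norm of the first row of discarded coefficients. If $d(A)>s$, then
$$\|A-\tilde A\|+\|A^\dagger-f(\tilde A)\|\le C\delta$$
for some matrix $\tilde A$ and some polynomial $f$ of degree at most $s-2$. The constant depends on $s$ and on the nonsymmetry of the form. It does not depend on the order of $A$, the separation of its eigenvalues, or the conditioning of its eigenvectors. The case $\delta=0$ is the necessity part of the theorem in [7], which we do not use.

The proof in [7] constructs a complete set of eigenvectors. This approach is poorly suited to uniform estimates, because a nilpotent matrix of norm one and large order can be arbitrarily close to a Hermitian matrix (cf. Kahan [10]). We instead examine $A$ at finitely many scales.

In § 2 we define $\delta$. In § 3 we prove the estimate, together with a bound for $\|A^\dagger-f(A)\|$ with exponent $1/(s-2)$ when $s\ge3$. In § 4 we discuss three-term recursions and show that this exponent has the correct order in $s$.

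## 2. The defect of a recursion

Let $[x,y]=y^*Bx$ be a definite form on $\mathbb C^N$, so that $[x,x]\ne0$ for $x\ne0$. The field of values of $B$ is convex. After multiplying $B$ by a scalar of modulus one, we may therefore assume that $\frac12(B+B^*)$ is positive definite. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm defined by this Hermitian part. Let $\kappa$ be such that
$$\operatorname{Re}[x,x]=\|x\|^2,\qquad |[x,y]|\le\kappa\|x\|\|y\|.\tag{1}$$
For an inner product we may take $\kappa=1$.

We write $u\perp W$ if $[u,w]=0$ for all $w\in W$. Let $Q_W$ be the projection onto the subspace $W$ for which $x-Q_Wx\perp W$. It depends continuously on $W$, and $\|Q_W\|\le\kappa$. The right adjoint is defined by $[Ax,y]=[x,A^\dagger y]$ and satisfies $\|A^\dagger\|\le\kappa\|A\|$. If $V$ is invariant, $A_V$ is the restriction of $A$ to $V$, and $A_V^\dagger$ is its right adjoint within $V$.

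Fix $s\ge2$, put $n=s-1$, and let $\mathcal P$ be the space of polynomials of degree less than $n$. Let
$$K_j(p)=\operatorname{span}\{p,Ap,\dots,A^{j-1}p\}.$$
Let $K(p)$ be the union of these spaces and $d(p)$ its dimension, called the degree of $p$. We say that $p$ is cyclic for $K(p)$. The invariant subspaces of $K(p)$ are finite in number, and each has a cyclic vector. In any invariant subspace, the vectors of maximal degree are dense.

The direction vectors generated from $p_0=p$ are determined up to scale by $p_i\in K_{i+1}(p)$ and $p_i\perp K_i(p)$. The class $OE(s,B)$ of [7] consists of the matrices for which, for every $p$,
$$[Ap_i,p_j]=0,\qquad j+n\le i\le d(p)-2.\tag{2}$$
We measure only the conditions with $j=0$. Call $(u,p)$ a *test pair* if
$$u\in K_{d(p)-1}(p),\qquad u\perp K_n(p),$$
that is, if $u$ is a combination of $p_n,\dots,p_{d(p)-2}$. The *defect* $\delta=\delta_s(A)$ is the least nonnegative number such that
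$$|[Au,p]|\le\delta\|u\|\|p\|\quad\text{for every test pair}.\tag{3}$$
For an inner product and normalized $p_i$, this reads
$$\delta^2=\sup_p\sum_{i=n}^{d(p)-2}|\langle Ap_i,p_0\rangle|^2.$$
As in [7], the index $i=d(p)-1$ is omitted, because the iteration never needs it. We shall compare $\delta_s(A)$ with
$$E_s(A)=\min_{f\in\mathcal P}\|A^\dagger-f(A)\|.$$

**LEMMA 1.** *We have $\delta_s(A)\le\kappa E_s(A)$. Moreover, every coefficient in* (2) *has modulus at most $\kappa E_s(A)\|p_i\|\|p_j\|$.*

*Proof.* If $u\perp K_n(p)$ and $f\in\mathcal P$, then $[Au,p]=[u,(A^\dagger-f(A))p]$. This applies to test pairs and to the pairs $(p_i,p_j)$ in (2). □

## 3. Matrices with small defect

In this section we assume $d(A)>s$, that is, $d(A)\ge n+2$. An invariant subspace is called *admissible* if it is properly contained in some $K(v)$ with $d(v)=d(A)$. The first lemma extends the continuity argument of [7].

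**LEMMA 2.** *Let $V$ be admissible and let $U\subseteq V$ be invariant.*

(a) *If $u,p\in V$ and $u\perp K_n(p)$, then $|[Au,p]|\le\delta\|u\|\|p\|$.*

(b) *For each $p\in V$ there is $g\in\mathcal P$ with $\|A_V^\dagger p-g(A)p\|\le\delta\|p\|$.*

(c) *For $x\in V$, $\|(AQ_U-Q_UA)x\|\le(1+\kappa)\delta\|x\|$.*

(d) *For $y\in U$, $\|A_V^\dagger y-A_U^\dagger y\|\le\kappa\delta\|y\|$.*

*Proof.* For (a) we may enlarge $V$ to an invariant hyperplane of $K(v)$, of dimension $D=d(A)-1>n$. If $p$ is cyclic for $V$, then $p+\tau v$ is cyclic for $K(v)$ for small $\tau\ne0$. As $\tau\to0$, we have $K_D(p+\tau v)\to V$ and $K_n(p+\tau v)\to K_n(p)$. Hence $(u,p)$ is a limit of test pairs.

For general $p$, identify $u$ with the linear functional $\ell=\overline{[u,\cdot\,]}$ on $V$. The pairs in (a) form the variety defined by $\ell(A^jp)=0$ for $0\le j<n$. Each of its irreducible components has dimension at least $2D-n$. The vectors of degree $k<D$ lie in finitely many subspaces of dimension $k$, so the corresponding pairs form a set of dimension at most
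$$k+D-\min(k,n)<2D-n.$$
The pairs with $p$ cyclic are therefore dense, and (a) follows.

For (b), put $z=(I-Q_{K_n(p)})A_V^\dagger p$. Then $[z,z]=[Az,p]$, and (a) applies.

For (c), put $u=(I-Q_U)x$ and $w=Q_UAu=(Q_UA-AQ_U)x$. Then $[w,w]=[Au,w]$ and $u\perp K_n(w)$, so (a) applies again.

For (d), the vector $z=A_V^\dagger y-A_U^\dagger y$ satisfies $[w,z]=0$ for all $w\in U$. By (b), it is within $\delta\|y\|$ of some $w\in U$. Thus $\|z\|^2\le|[z-w,z]|\le\kappa\delta\|y\|\|z\|$. □

The next lemma is a quantitative form of Amitsur's argument for locally linearly dependent operators (cf. [1], [4]).

**LEMMA 3.** *If $V$ is admissible, there is $f\in\mathcal P$ such that $A_V^\dagger-f(A_V)$ is within $3\cdot2^n\delta$ of an operator of rank at most $n$.*

*Proof.* We may assume $\dim V>n$. Let $\omega(p)=p\wedge Ap\wedge\dots\wedge A^{n-1}p$, and let $v$ maximize $\|\omega\|$ on the unit sphere of $V$, with maximum $m>0$. By Lemma 2(b), we can choose $f$ so that $R=A_V^\dagger-f(A_V)$ satisfies $\|Rv\|\le\delta$. The same lemma gives
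$$\|\omega(p)\wedge Rp\|\le\delta m\|p\|^{n+1},\qquad p\in V.$$
Put $p=v+\tau x$ with $\|x\|=1$. By Cauchy's estimate on $|\tau|=1$, the derivatives of $\omega(p)\wedge Rp$ and of $\omega(p)$ at $\tau=0$ have norms at most $2^{n+1}\delta m$ and $2^nm$, respectively. The product rule yields
$$m\operatorname{dist}(Rx,K_n(v))=\|\omega(v)\wedge Rx\|\le3\cdot2^n\delta m.\qquad□$$

We shall obtain the constant in the main theorem by contradiction. Consider a sequence of matrices and forms, of arbitrary orders, with $s$ and $\kappa$ fixed. The sequence index is suppressed. Fix a free ultrafilter on the indices. Limits and the symbols $O$ and $o$ refer to this ultrafilter, and other assertions are meant to hold on some set belonging to it. Thus every bounded scalar sequence has a limit. For nonnegative sequences $a,b$, either $a=O(b)$, or $a>0$ and $b=o(a)$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

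Given a sequence of spaces $M$, the bounded sequences of vectors, modulo those tending to zero, form a Hilbert space $\hat M$, the ultraproduct (cf. [8]). It carries a limit form satisfying (1). A bounded sequence of operators $X$ induces an operator $\hat X$ of norm $\lim\|X\|$. A fixed bound on the rank of $X$ also holds for $\hat X$.

A *block* is a sequence $M$ of nonzero sums of generalized eigenspaces of $A$. Choose an eigenvalue $\lambda$ of $A_M$, and call $\rho=\|A_M-\lambda\|$ the *radius* of $M$. The block is *small* if $\rho=O(\delta)$. Otherwise put $X=(A_M-\lambda)/\rho$, and call the block *spread* if $\hat X$ is annihilated by no nonzero polynomial.

Kaplansky's theorem [11] says that a bounded operator on a Banach space is annihilated by a nonzero polynomial if this is true on each vector separately. A spread block therefore has a *free* vector $v\in\hat M$, meaning that $a(\hat X)v\ne0$ for every polynomial $a\ne0$. If $y$ represents a free vector, then for every sequence $h\in\mathcal P$,
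$$\|h(A)y\|\asymp\|h(A_M)\|\asymp\text{the largest modulus of a coefficient of }\zeta\mapsto h(\lambda+\rho\zeta).\tag{4}$$

**LEMMA 4.** *If $M$ is spread, there is $f\in\mathcal P$ with $\|A_M^\dagger-f(A_M)\|=O(\delta)$.*

*Proof.* Choose $f$ to minimize the norm of $T=A_M^\dagger-f(A_M)$, and suppose that $\|T\|$ is not $O(\delta)$. Let $R$ be the limit of $T/\|T\|$. By minimality, $\|R-g(\hat X)\|\ge1$ for all $g\in\mathcal P$. We show that, on the contrary, $R=g(\hat X)$ for some such $g$. In this proof, Krylov spaces in $\hat M$ refer to $\hat X$. We write $av$ for $a(\hat X)v$ and put $t(x,y)=[x,Ry]$.

Let $p$ be free and let $u=ap\perp K_n(p)$. If $p'$ represents $p$, then $d(p')\to\infty$, and $u'=(I-Q_{K_n(p')})a(X)p'$ represents $u$. Since $(u',p')$ is a test pair and $[u',Tp']=[Au',p']$, we have $t(u,p)=0$. Consequently there is a unique $g_p\in\mathcal P$ with
$$t(u,p)=[u,g_pp],\qquad u\in K(p).\tag{5}$$
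It is determined by the $n$ equations with $u=p,\dots,\hat X^{n-1}p$.

Let $v$ be free, let $b$ be a nonconstant polynomial, and put $p=(1+\eta b)v$ with $\eta\ne0$ small. The Neumann series shows that $K(p)$ is dense in $K(v)$. Comparing (5) for $p$ and for $v$ gives
$$t(u,bv)-[u,g_vbv]=[u,cv],\qquad c=\eta^{-1}(g_p-g_v)(1+\eta b),$$
for all $u\in K(v)$. By definiteness, the polynomial $c$ is independent of $\eta$. It is divisible by infinitely many pairwise coprime nonconstant polynomials, so $c=0$. Hence
$$t(av,bv)=[av,g_vbv]\quad\text{for all polynomials }a,b.\tag{6}$$

Fix a free $v$ and subtract $g_v(\hat X)$ from $R$, so that $g_v=0$. For any $y\in\hat M$, the vector $v+\tau y$ is free for all but countably many $\tau$. The $n$ equations for $g_{v+\tau y}$ have a real analytic solution near $\tau=0$, and by continuity (6) holds for $v+\tau y$ with this solution. Let $\alpha_y,\beta_y,\gamma_y\in\mathcal P$ be the coefficients of $\tau,\bar\tau,|\tau|^2$ in its expansion. The first order terms in (6) give
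$$t(av,by)=[av,\alpha_ybv],\qquad t(ay,bv)=[av,\beta_ybv].$$
The first identity implies $\alpha_{by}=b\alpha_y$ for every $b$. Since the degrees are bounded, $\alpha_y=0$. The second shows that $\beta_y$ is conjugate linear in $y$, so $\beta_{cy}=0$ for some polynomial $c\ne0$. Then
$$0=t(acy,bv)=[acv,\beta_ybv].$$
Taking $a=\beta_y$ and $b=c$ yields $\beta_y=0$.

The terms in $|\tau|^2$ now give $t(ay,by)=[av,\gamma_ybv]$. By polarization,
$$t(ay,by')=[av,\gamma_{y,y'}bv]$$
for some $\gamma_{y,y'}\in\mathcal P$. Again $\gamma_{y,by'}=b\gamma_{y,y'}$ for all $b$, so these polynomials vanish. Thus $t=0$, which is the desired contradiction. □

**LEMMA 5.** *Let $M$ be a block, and let $X=(A_M-\mu)/r$ be bounded, where $\mu\in\mathbb C$, $r>0$ and $\delta=o(r)$. If $\hat X$ is nilpotent, then $\hat X=0$.*

*Proof.* We first show that $\|X_V\|=o(1)$ for every sequence of admissible subspaces $V\subseteq M$. Let $Y$ be the limit of $X_V$. By Lemma 3, $Y^\dagger Y-YY^\dagger$ has rank at most $2n$.

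Suppose that $Y^k$ has finite rank, where $k\ge2$, and put $Z=Y^{k-1}$. Then $Z^2$ and $Z^\dagger Z-ZZ^\dagger$ have finite rank, and hence so has $ZZ^\dagger Z$. If $ZZ^\dagger Zx=0$, then $w=Z^\dagger Zx$ satisfies $[w,w]=[Zw,Zx]=0$. Therefore $[Zx,Zx]=[x,w]=0$, and so $Z$ has finite rank. By descending induction, $Y$ has finite rank.

Suppose $Y\ne0$, and let $w_1,\dots,w_l$ represent an orthonormal basis of its range. Choose invariant subspaces $0=U_0\subset U_1\subset\dots\subset V$ with $\dim U_j=j$, and put
$$\theta_j=\sum_{i=1}^l\langle Q_{U_j}w_i,w_i\rangle.$$
For any sequence of indices $j$, the limit of $Q_{U_j}$ on $\hat V$ commutes with $Y$, by Lemma 2(c). Hence $\lim\theta_j$ is the rank of this projection on the range of $Y$. Take the first $j$ with $\operatorname{Re}\theta_j\ge\frac12$. The limit $\Delta$ of $Q_{U_j}-Q_{U_{j-1}}$ then satisfies $\Delta Y\ne0$. But $\Delta$ has rank at most one and commutes with the nilpotent operator $Y$, so $\Delta Y=Y\Delta=0$. This proves the assertion.

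Now suppose $\hat X\ne0$. Choose a unit vector $y\in M$ of maximal degree with $\|Xy\|\ge\frac12\|X\|$. By the assertion, $V=K(y)$ is not admissible. Therefore $D=\dim V=d(A)\ge n+2$, and every invariant hyperplane of $V$ is admissible. Let $W$ be one of them, with unit normal $e\in V$ for $\langle\cdot,\cdot\rangle$, and put $x=Xe$. Then
$$Xz=\langle z,e\rangle x+o(1)\|z\|\quad(z\in V),\qquad\|x\|\asymp1.\tag{7}$$
Since $X$ is $o(1)$ on every sequence of invariant hyperplanes, their unit normals are uniformly within $o(1)$ of multiples of $e$.

Define $v_0\in V$ by $[z,v_0]=\langle z,e\rangle$ for $z\in V$. By (1), $\|v_0\|\le1$ and $|\langle v_0,e\rangle|\ge\kappa^{-2}$. The vectors $v=v_0+w$ with $w\in W$ and $\|w\|<2$ thus lie in no invariant hyperplane, and so are cyclic for $V$.

Identify $V$ with the algebra of polynomials modulo the minimal polynomial of $X_V$, through $a\mapsto a(X)v_0$. Cyclic vectors correspond to units. Let $\ell_v(z)$ be the coefficient of degree $D-1$ in $v^{-1}z$. The kernel of $\ell_v$ is $K_{D-1}(v)$. It contains $v\notin W$, so $\ell_v$ does not vanish on $W$. Since the algebra is commutative, the form $v^{-1}dv$ is closed. Hence $\ell_{v_0+w}|_W$ is the derivative of a holomorphic function $F(w)$ on $\|w\|<2$.

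Maximize $\operatorname{Re}F$ on $\|w\|\le1$. At a maximum point, $\|w\|=1$ and $\ell_v(z)=c\langle z,w\rangle$ on $W$, with $c\ne0$. Define $u\in V$ by $[u,z]=\overline{\ell_v(z)/c}$ for $z\in V$. Then $u\perp K_{D-1}(v)$, and
$$0=[u,v_0]+[u,w]=\langle u,e\rangle+1.$$
The functional $[u,\cdot\,]$ is bounded on the unit ball of $W$ and at $v_0$, so $\|u\|=O(1)$.

We have $u=\phi(X)v$, where $\phi$ is a multiple of the characteristic polynomial of $Q_{K_{D-1}(v)}X$ on $K_{D-1}(v)$. By (7), the second singular value of this operator is $o(1)$. Since $D-1\ge2$, Weyl's product inequality shows that $\phi$ has a zero $\theta=o(1)$. Use this zero as an exact shift (cf. Sorensen [13]) and put
$$p=(X-\theta)v=\langle v_0,e\rangle x+o(1).$$
Then $u\in K_{D-1}(p)$ and $u\perp K_n(p)$. Either $(u,p)$ is a test pair or $K(p)$ is admissible. In both cases $[Xu,p]=[Au,p]/r=o(1)$. However, $Xu=-x+o(1)$ by (7), so $|[Xu,p]|\asymp1$. This is a contradiction. □

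**LEMMA 6.** *There is a decomposition into blocks $\mathbb C^N=M_1\oplus\dots\oplus M_J$, with $J$ constant along the sequence and with bounded associated projections, having the following properties. Write $A_j,\lambda_j,\rho_j$ for the restriction, chosen eigenvalue and radius of $M_j$.*

(a) *For $i\ne j$, the numbers $\delta,\rho_i,\rho_j$ are $o(|\lambda_i-\lambda_j|)$.*

(b) *If $M_j$ is neither small nor spread, then $J\ge n+2$, and there are $z_0,\dots,z_{n-1}$ among the $\lambda_i$, $i\ne j$, whose distances $r_k=|z_k-\lambda_j|$ satisfy $r_{k+1}=o(r_k)$.*

*Proof.* Let $M$ be a block of radius $\rho$ that is neither small nor spread. Let $\chi$ be the minimal polynomial of $\hat X$, with distinct zeros $\mu_1,\dots,\mu_l$. Since $\chi(X)=o(1)$, the resolvent of $X$ is uniformly bounded on compact sets avoiding these zeros. Integrating it around each $\mu_i$ splits $M$ into $l$ blocks with bounded projections.

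On the $i$th block, the limit of $X-\mu_i$ is nilpotent, and hence zero by Lemma 5. Since $X$ is singular and has norm one, $l\ge2$. The new blocks have radii $o(\rho)$, and their eigenvalues are at mutual distances of order $\rho$.

Start with the whole space and apply this splitting for at most $n+1$ generations, leaving small and spread blocks intact. This gives (a). A remaining block that is neither small nor spread has $n+1$ ancestors. At each ancestor, choose a final block descending from another part of the splitting. The eigenvalues of the first $n$ of these blocks give (b). □

We call the blocks in (b) *deep*. For such a block, $|z_k-z_l|\asymp r_{\min(k,l)}$ when $k\neq l$, and $\|A_j-z_l\|=O(r_l)$. Lagrange interpolation therefore gives
$$\|h(A_j)\|=O\big(\max_k|h(z_k)|\big),\qquad h\in\mathcal P.\tag{8}$$
These lemmas lead to the main theorem.

**THEOREM 7.** *For $s\ge2$ and $\kappa\ge1$ there is a constant $C=C(s,\kappa)$ with the following property. Let $A$ be a complex matrix of any order with $d(A)>s$, let the form satisfy* (1), *and put $\delta=\delta_s(A)$.*

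(i) *There are a matrix $\tilde A$ and a polynomial $f$ of degree at most $s-2$ such that*
$$\|A-\tilde A\|+\|A^\dagger-f(\tilde A)\|\le C\delta.$$

(ii) *If the form is an inner product, $\tilde A$ can be chosen normal with respect to it.*

(iii) *If $s\ge3$, then $E_s(A)\le C\,\delta^{1/(s-2)}\|A\|^{1-1/(s-2)}$.*

*Proof.* If one of the assertions fails, there is a sequence with $\|A\|=1$ whose $\nu$th member violates it for $C=\nu$. It is therefore enough to prove the corresponding $O$-estimates for an arbitrary sequence.

Take the decomposition of Lemma 6. Let $\tilde A$ equal $\lambda_jI$ on each small block and $A_j$ on the other blocks. Then $\|A-\tilde A\|=O(\delta)$. We choose $f$ in (I), treat the deep blocks in (II), and estimate the coupling between blocks in (III). This proves (i). Parts (IV) and (V) prove (ii) and (iii).

(I) We find $f\in\mathcal P$ such that
$$f(\lambda_j)=\bar\lambda_j+O(\delta)\quad\text{for all }j,\tag{9}$$
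$$\|A_j^\dagger-f(A_j)\|=O(\delta)\quad\text{for spread }M_j.\tag{10}$$
Choose unit vectors $y_j\in M_j$ of maximal degree, with free limit if $M_j$ is spread. Let $x_j\in K(y_j)$ be a unit eigenvector for $\lambda_j$. For a spread block, put $w_j=(A-\lambda_j)y_j/\rho_j$ and let $f_j$ be given by Lemma 4. In this case $w_j$ has free limit and $K(w_j)\ne K(y_j)$. For any other block, put $w_j=x_j$ and $f_j=\bar\lambda_j$.

Suppose that $V=\bigoplus_{j\in S}K(w_j)$ is admissible for some set $S$ of indices. Lemma 2(d) gives $A_V^\dagger w_j=f_j(A)w_j+O(\delta)$. Apply Lemma 2(b) to $\sum_{j\in S}w_j$ and project onto the blocks. We obtain $g\in\mathcal P$ with
$$(g-f_j)(A)w_j=O(\delta),\qquad j\in S.$$
By (4), $g$ satisfies (10) for the spread blocks in $S$. It also satisfies (9) for $j\in S$. For a spread block, this follows by applying (10) to $[x_j,A_j^\dagger x_j]$.

If some $K(w_j)\ne K(y_j)$, we can take all indices in $S$ and put $f=g$. Otherwise no block is spread, $J=d(A)\ge n+2$, and every set of $n+1$ indices can serve as $S$. In that case, choose $n$ of the $\lambda_j$ to maximize the modulus of their Vandermonde determinant. The Lagrange basis polynomials for these Fekete nodes are bounded by one at every $\lambda_j$. Let $f$ interpolate $\bar z$ at the nodes. Adjoin any further $\lambda_j$ and compare $f$ with the corresponding $g$. This gives (9).

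(II) We show that (10) also holds for a deep block $M_j$. Let $y\in M_j$ be a unit vector of maximal degree. Let $p$ be the sum of $y$ and the eigenvectors $x_i$ belonging to $z_0,\dots,z_{n-1}$. Since $J\ge n+2$, the space $K(p)$ is admissible. As in (I), Lemma 2(b), (d) gives $g\in\mathcal P$ with
$$g(z_k)=\bar z_k+O(\delta),\qquad A_{K(y)}^\dagger y=g(A)y+O(\delta).$$
By (8) and (9), $\|(g-f)(A_j)\|=O(\delta)$. Thus $[y,(A_j^\dagger-f(A_j))y]=O(\delta)$. By density, $y$ can be chosen so that the modulus of this quadratic form is at least half its maximum on the unit sphere. Polarization gives (10).

(III) Put $t(x,y)=[Ax,y]-[x,f(\tilde A)y]$. By (I) and (II), $t$ has norm $O(\delta)$ on each $M_j\times M_j$. We shall prove that
$$t(x,y)=O(\delta)+o(1)\|t\|\tag{11}$$
for unit vectors $x\in M_i$ and $y\in M_j$ of maximal degree, with $i\ne j$. Density and the boundedness of the projections then give $\|t\|=O(\delta)$, which is (i).

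Put $U=K(y)$, $V=K(x)\oplus U$ and $L=\{u\in V:u\perp U\}$. For $u=x-Q_Ux$ we have $t(x,y)=[Au,y]+O(\delta)$, because $f(\tilde A)y\in U$. Hence (11) follows whenever
$$|[Au,y]|\le\delta\|u\|\quad\text{for all }u\in L.\tag{12}$$
If $J\ge3$, then $V$ is admissible, and (12) is Lemma 2(a). We may therefore assume $J=2$. Then $\dim V=d(A)$, and neither block is deep.

*Suppose first that $l=d(x)\ge2$.* The operator $G=(I-Q_U)A$ on $L$ is similar to $A_{K(x)}$. Denote its Krylov spaces by $K_q^G$. By density, we may assume in (12) that $u$ is cyclic for $G$ and that $u\perp W$ holds for no nonzero $G$-invariant subspace $W$.

Choose a nonzero $v'\in L$ with $u\perp K_{l-1}^G(v')$. It must be cyclic, and $u=\phi(G)v'$ with $\deg\phi=l-1$. For a zero $\theta$ of $\phi$, put $v=(G-\theta)v'$. Then
$$u\in K_{l-1}^G(v),\qquad u\perp K_{l-2}^G(v),$$
and $v$ is cyclic because $u$ is.

Let $\chi$ be the minimal polynomial of $A_U$, of degree $k$. Since $\chi(A)$ is invertible on $K(x)$, there is a cyclic vector $x'$ of $K(x)$ with $(I-Q_U)\chi(A)x'=v$. For $\tau\ne0$, the vector $p_\tau=y+\tau x'$ has degree $k+l$. As $\tau\to0$,
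$$K_{k+q}(p_\tau)=K_k(p_\tau)+K_q(\chi(A)x')\longrightarrow U\oplus K_q^G(v),\qquad0\le q\le l.$$
Since $k+l-2\ge n$, the pair $(u,y)$ is a limit of test pairs. This proves (12).

*Suppose next that $d(x)=1$,* so that $A_i$ is scalar and $d(y)\ge n+1$. An affine change of $A$, with the corresponding change of $f$, scales $\delta$ and $|t|$ by the same factor. For the proof of (11) we may thus assume $\lambda_j=0$ and $\lambda_i=1$. Then $\rho_j=o(1)$.

For $k\le n$, let $\phi_k$ be the monic polynomial of degree $k$ minimizing $m_k=\|\phi_k(A)y\|$. The vectors $\phi_k(A)y/m_k$ are orthonormal, and $0<m_{k+1}\le\rho_jm_k$ for $k<n$. The zeros of $\phi_k$ lie in the field of values of $A_j$, so $\phi_k(1)=1+o(1)$.

Put $\tau=(m_{n-1}m_n)^{1/2}=o(1)$ and $p=y+\tau x$. Then
$$\frac{\phi_k(A)p}{m_k}=\frac{\phi_k(A)y}{m_k}+o(1)\quad(k<n),\qquad\frac{\phi_n(A)p}{\tau}=x+o(1).$$
Since $d(p)\ge n+2$, we obtain a test pair $(u,p)$ with
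$$u=(I-Q_{K_n(p)})\phi_n(A)p/\tau=x-Q_{K_n(y)}x+o(1).$$
If $M_j$ is spread or $n=1$, then $f(\tilde A)=f(A)$, and so $[u,f(\tilde A)p]=0$. If $M_j$ is small and $n\ge2$, then $\tau\le m_1=O(\delta)$, and (9) gives $f(\tilde A)p=O(\delta)$. In either case $t(u,p)=O(\delta)$. As $Q_{K_n(y)}x\in M_j$, this proves (11).

(IV) Let the form be an inner product, and write $*$ for adjoints with respect to it. On a block that is not small, put
$$X=(A_j-\lambda_j)/\rho_j,\qquad F(\zeta)=\big(f(\lambda_j+\rho_j\zeta)-\bar\lambda_j\big)/\rho_j.$$
Then $X^*=F(X)+O(\delta/\rho_j)$ and $F(0)=o(1)$. We claim that $F(\zeta)=\alpha\zeta+e(\zeta)$, where $\alpha=O(1)$ and the coefficients of $e$ are $o(1)$.

For a spread block, (4) shows that $F$ has bounded coefficients. Its limit $F_0$ satisfies $\hat X^*=F_0(\hat X)$. Hence $\hat X$ is normal, and its spectrum is infinite because no nonzero polynomial annihilates it. Let $\bar F_0$ have the conjugate coefficients. The equation $\bar F_0(F_0(\zeta))=\zeta$ holds on the spectrum, and therefore identically. Thus $F_0$ has degree one.

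For a deep block, the Lagrange basis polynomial of $z_k$ is $O(r_{n-1}/r_k)$ on the disk $|z-\lambda_j|\le r_{n-1}$. By (9), $f-\bar\lambda_j=O(r_{n-1})$ on this disk. Cauchy's estimates and $\rho_j=o(r_{n-1})$ prove the claim.

Multiplying $X$ by a scalar of modulus one, we may assume $\alpha\ge0$. Write $X=H_1+iH_2$ with $H_1,H_2$ Hermitian. Then
$$H_2=\Phi(H_2)+O(\delta/\rho_j),\qquad\Phi(H)=-\frac{\operatorname{Im}e(H_1+iH)}{1+\alpha}.$$
The map $\Phi$ sends the unit ball of Hermitian matrices into itself, with Lipschitz constant $o(1)$, and preserves commutation with $H_1$. Its fixed point therefore commutes with $H_1$ and is within $O(\delta/\rho_j)$ of $H_2$. Undoing the scaling, we obtain a normal $Z_j$ with
$$Z_j=A_j+O(\delta),\qquad f(Z_j)=f(A_j)+O(\delta).$$
On a small block, take $Z_j=\lambda_jI$.

Let $Z=\bigoplus Z_j$ act on the external orthogonal sum of the blocks, and let $S$ be the summation map from this space onto $\mathbb C^N$. Both $S$ and $S^{-1}$ are bounded. We have $f(Z)=Z^*+O(\delta)$ and, by (III),
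$$A=SZS^{-1}+O(\delta),\qquad A^*=SZ^*S^{-1}+O(\delta).$$
It follows that $Z$ commutes with $\Gamma=S^*S$ up to $O(\delta)$. By the Cauchy integral for the square root, the same holds for $\Gamma^{1/2}$. With the unitary map $\Omega=S\Gamma^{-1/2}$, the normal matrix $\Omega Z\Omega^*$ satisfies (ii).

(V) Return to a general form and the original $\tilde A$. We may assume $\delta>0$. Put $m=s-2\ge1$ and $r=\delta^{1/m}$, so that $r=O(1)$ and $\delta=O(r)$. Let $\Lambda$ consist of all the $\lambda_j$ and, for each spread block, the points $\lambda_j+k\rho_j/n$ with $0<k<n$. By (4) and (8),
$$\|h(\tilde A)\|=O\big(\max_\Lambda|h|\big),\qquad h\in\mathcal P.\tag{13}$$
At the points belonging to a spread block, (4) and (10) give $f-\bar\lambda_j=O(\rho_j)$. Together with (9) and Lemma 6(a), this shows that $f=O(1)$ and $f(z)-f(z')=O(|z-z'|)$ on $\Lambda$.

Choose $n$ Fekete nodes in $\Lambda$, or all of $\Lambda$ if it has fewer points. Put two nodes in the same class if their distance is $O(r)$. Assign to every node of a class the value of $f$ at one fixed member of that class. Let $g$ be the interpolating polynomial of least degree for these values. Then $g-f=O(r)$ at the nodes, and hence on $\Lambda$.

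A divided difference of $g$ of order $k\ge1$ at the nodes is $O(r^{1-k})$. Indeed, it vanishes if its nodes lie in one class. Otherwise the bound is immediate for $k=1$, and follows for larger $k$ by applying the usual recursion to two nodes from different classes. By Newton's formula, the coefficients of $g$ are $O(r^{1-m})$. Using (13), we obtain
$$\begin{aligned}\|A^\dagger-g(A)\|&\le\|A^\dagger-f(\tilde A)\|+\|(f-g)(\tilde A)\|+\|g(\tilde A)-g(A)\|\\&=O(\delta+r+\delta r^{1-m})=O(r).\end{aligned}$$
This proves (iii). □

## 4. Remarks and conclusions

If $A\in OE(s,B)$ and $d(A)>s$, then $\delta_s(A)=0$, and Theorem 7(i) gives $A^\dagger=f(A)$. With Lemma 1, this recovers [7, Theorem 10]. The hypothesis on $d(A)$ cannot be removed, since the defect vanishes whenever $d(A)\le s$.

**COROLLARY 8.** *Let $d(A)>s$. The following hold with constants depending only on $s$ and $\kappa$.*

(a) $\|A^\dagger A-AA^\dagger\|\le C\delta_s(A)\|A\|$.

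(b) *If $s\le3$, then $\kappa^{-1}\delta_s(A)\le E_s(A)\le C\delta_s(A)$.*

(c) *Let $s=3$ and let the form be an inner product. The distance from $A$ to the matrices $e^{i\theta}H+\mu I$, with $H$ self-adjoint, $\theta$ real and $\mu$ complex, lies between $\frac12\delta_3(A)$ and $C\delta_3(A)$.*

*Proof.* Part (a) holds because $f(\tilde A)$ commutes with $\tilde A$ and $\delta_s(A)\le\kappa\|A\|$. Part (b) follows from Lemma 1 and Theorem 7, since $f$ is constant when $s=2$.

For (c), let $\eta$ be the distance in question. Clearly $E_3(A)\le2\eta$. Conversely, after a rotation of $A$ we have $E_3(A)=\|A^\dagger-\alpha A-\beta I\|$ with $\alpha\ge0$. Taking imaginary parts shows that $\operatorname{Im}A$ is within $E_3(A)$ of a real multiple of $I$. Hence $\eta\le E_3(A)$, and (b) applies. □

For longer recursions, the perturbation of $A$ in Theorem 7(i) is necessary. The following construction uses the $4\times4$ matrix with which Toh [14] separated worst-case from ideal GMRES.

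**PROPOSITION 9.** *Let $s\ge9$ and $B=I$. There are constants $c,C>0$ and, for small $\rho>0$, matrices $A$ of order $d(A)=s+1$ such that $\|A\|\to1$ as $\rho\to0$ and*
$$\delta_s(A)\le C\rho^{(s+1)/9},\qquad E_s(A)\ge c\rho.$$
*Hence Theorem* 7(iii) *fails if $1/(s-2)$ is replaced by any number greater than $9/(s+1)$.*

*Proof.* Here $O$ and $o$ refer to $\rho\to0$. Put
$$k=s-4,\quad\tau=\rho^{(k-1)/3},\quad\epsilon=\rho^{2(k-4)/9},\quad\sigma=\tau/\epsilon=\rho\sqrt\epsilon=\rho^{(s+1)/9}.$$
Let $z_j=1+\rho\omega^j$, where $\omega=e^{2\pi i/k}$, be the zeros of $m(z)=(z-1)^k-\rho^k$. Define
$$T=\begin{pmatrix}1&\epsilon&0&0\\0&-1&1/\epsilon&0\\0&0&1&\epsilon\\0&0&0&-1\end{pmatrix},\qquad T_1=T\oplus(1+\epsilon),\qquad A=\operatorname{diag}(z_1,\dots,z_k)\oplus\tau T_1.$$
Then $d(A)=k+5$. Since $(T^2-I)y=(y_3,y_4,0,0)^T$, every fixed power of $T_1$ is $O(1/\epsilon)$.

Given a unit vector $p$, let $y\in\mathbb C^5$ be its part in the last summand of $A$. Put
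$$q(\zeta)=\begin{cases}(\zeta+1)(\zeta^2-1),&|y_3|\le\sqrt\epsilon,\\(\zeta-1)(\zeta^2-1)+(2\epsilon y_4/y_3)\zeta,&|y_3|>\sqrt\epsilon.\end{cases}$$
This monic cubic has bounded coefficients, and direct multiplication gives $q(T_1)y=O(\sqrt\epsilon)$.

Let $h$, of degree less than $k$, interpolate $\bar z/z^3$ at the $z_j$. At these points,
$$\frac{\bar z}{z^3}=\rho^{2-k}(z-1)^{k-1}+z^{-3}+\rho^2\frac{z^{-3}-1}{z-1}.$$
The last two terms are analytic and bounded near $1$. Hence $h=\rho^{2-k}(z-1)^{k-1}+O(1)$ coefficientwise, and $\gamma=h(0)\tau^3=O(\rho)$. The polynomial
$$f(z)=z^3h(z)+\gamma\big(q(z/\tau)-(z/\tau)^3\big)\frac{m(z)}{m(0)}$$
has degree at most $s-2$. It satisfies $f(z_j)=\bar z_j$ and $f(\tau T_1)=\gamma(q(T_1)+O(\sigma))$. Thus $\|A^*p-f(A)p\|=O(\sigma)$ uniformly in $p$, and $\delta_s(A)=O(\sigma)$.

Now let $f$ attain $E_s(A)$, and put $E=E_s(A)+\sigma$. The entries $(1,1)$, $(2,2)$, $(1,3)$ and $(2,4)$ of $f(\tau T)$ are
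$$f(\tau),\qquad f(-\tau),\qquad\tau^2f[\tau,-\tau,\tau],\qquad\tau^2f[-\tau,\tau,-\tau],$$
where the brackets denote divided differences. All four are $O(E)$. Leibniz's rule then gives
$$(f/m)[\tau,-\tau,\tau,-\tau]=O(E\tau^{-3})=O(E\rho^{1-k}).$$
Put $w(z)=(z^2-\tau^2)^{-2}$. The residues of $fw/m$ sum to zero, and $m'(z_j)=k\rho^{k-1}\omega^{-j}$. Therefore
$$\sum_j\omega^jf(z_j)w(z_j)=O(E).$$
Here $f(z_j)=1+\rho\omega^{-j}+O(E)$, while $\sum_j\omega^jw(z_j)=O(\rho^{k-1})$ and $\sum_jw(z_j)=k+o(1)$. It follows that $\rho=O(E)$. Since $\sigma=o(\rho)$, the lower bound follows. □

Several questions remain. Our proof gives no numerical value for $C(s,\kappa)$. We have not decided whether Corollary 8(b) holds for $4\le s\le8$, and for $s\ge9$ we have located the best exponent only between $1/(s-2)$ and $9/(s+1)$. The defect is the norm of a row of coefficients, and we do not know whether its largest entry would suffice with a constant independent of the order. Finally, our estimates concern the coefficients of the fully orthogonalized basis. They do not address the convergence rate of a truncated iteration.

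## 5. Summary

For matrices with $d(A)>s$, the characterization of $s$-term orthogonal error methods is stable, uniformly in the order of the matrix. A defect $\delta$ forces the relation $A^\dagger=f(A)$, with $\deg f\le s-2$, to hold up to an error $C(s,\kappa)\delta$ after a perturbation of the same size. For an inner product, the perturbed matrix can be chosen normal. For three-term recursions no perturbation is needed, while for $s\ge9$ it cannot in general be avoided.
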